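# Cyclic Triple-Differences: What a Constant Violation of Parallel Trends Identifies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple-differences designs allow parallel trends to fail, provided that it fails equally in every stratum. When strata adopt treatment on different schedules, Strezhnev (2023) recommends estimators that keep only "clean" placebo comparisons. This paper asks whether the identifying assumption survives that selection. It does not: clean-placebo and imputation estimators can be inconsistent even when effects are constant and each stratum's adoption date is randomized. The paper then determines what the assumption does identify. Under overlap and without a wholly untreated stratum, the identified convex averages of effects are exactly the mixtures of *cycles*, in which each stratum serves as the placebo for the next. Group-time effects are not identified, but when effects are nonnegative they have sharp bounds given by shortest paths. A closed-form estimator recovers a convex average whenever any is identified. With two periods and $R$ strata, the worst-case variance cost of giving up the three-way fixed effects model is $9/8$ for $R=2$ and grows at the exact rate $(\log R/\log\log R)^2$.

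## 1 Introduction

A triple-differences design corrects one difference-in-differences (DiD) with a second, computed for the same units in another stratum. In Gruber (1994) the second stratum consists of workers whom the policy did not target. Other applications are less tidy. States regulate different industries at different dates, and each industry is both an object of study and a placebo for the others.

Strezhnev (2023) developed a framework for this setting. Its identifying assumption is a *constant violation of parallel trends*: the gap in untreated trends between two adoption cohorts of one stratum reappears, for the same cohorts, in every other stratum. He decomposes the three-way fixed effects regression and finds that many of its placebo DiDs contain treated observations. He therefore proposes using untreated placebos only, either directly or through the imputation estimator of Borusyak, Jaravel and Spiess (2024).

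Keeping a placebo only when it is untreated selects units on a second adoption date, whereas the assumption conditions on one date at a time. This can reverse a conclusion. Suppose states have a type $\xi=\pm1$, each equally likely, and independently draw a number $x$ uniformly from $\{1,2,3,4\}$. Industry 1 is treated if $x\le2$. Industry 2 is treated if $(\xi,x)$ is $(1,1)$ or $(-1,4)$. Type thus affects whether the reforms are bundled, but each reform taken alone is randomized. Let untreated outcomes change by $12\xi$ in industry 1 and by zero in industry 2, and let every treatment effect equal 1.

| Industries treated | Neither | 1 only | 2 only | Both |
|---|---|---|---|---|
| Share of states | 3/8 | 3/8 | 1/8 | 1/8 |
| Mean change, industry 1 minus industry 2 | 4 | −3 | −13 | 12 |

The clean triple-differences are $-7$ for industry 1 and $17$ for industry 2. Imputation, averaged over the cells it can impute, converges to $-1$. The regression converges to the true value, 1.

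This paper shows that the failure is general and characterizes what can be learned instead. The central result is that, absent a wholly untreated stratum, effects are identified only around closed chains of strata. This leads to an estimator that retains some of the comparisons Strezhnev discards, and to matching bounds on the worst-case loss of precision.

The closest work assumes a simpler treatment structure. Olden and Møen (2022), Ortiz-Villavicencio and Sant'Anna (2025) and Hsieh (2026) have one enabling date and a subgroup that is never eligible. Ortiz-Villavicencio and Sant'Anna find a related composition bias, which arises from pooling not-yet-treated cohorts. Caron (2025) and Zhang, Qin and Xu (2026) let the comparison subgroup be affected and then identify *differences* between effects. De Chaisemartin and D'Haultfœuille (2023) study several treatments acting on one outcome. Here each stratum has its own outcome and adoption date, and the targets are averages of effects with nonnegative weights. The use of cycles and shortest paths to eliminate unknown constants is borrowed from Afriat (1967) and Rochet (1987).

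Section 2 sets out the problem and shows where clean placebos fail. Section 3 gives the decomposition into cycles. Section 4 treats estimation and precision. Section 5 applies the results to gravity models, and Section 6 concludes. Proofs are in the Appendix.

## 2 Defining the identification problem

Units $s=1,\dots,S$ are independent and identically distributed. Each is observed in strata $r=1,\dots,R$ and periods $t=1,\dots,T$. The unit index is omitted where possible. Stratum $r$ adopts treatment permanently at $G_r\in\{2,\dots,T,\infty\}$. Write $G=(G_1,\dots,G_R)$ and

$$D_{rt}=1\{G_r\le t\},\qquad C_{rt}=1-D_{rt},\qquad q_{rt}=E[C_{rt}].$$

A *cohort* of stratum $r$ is a date $g$ with $p_r(g)=P(G_r=g)>0$. The stratum is a *pure placebo at $t$* if $q_{rt}=1$. Potential outcomes $Y_{rt}(g)$ are integrable.

**Assumption 1** (Consistency and no anticipation). *$Y_{rt}=Y_{rt}(G_r)$, and $Y_{rt}(g)=Y_{rt}(\infty)$ for $t<g$.*

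For $t\ge2$, define the observed change, the untreated change and the treatment effect:

$$Z_{rt}=Y_{rt}-Y_{r1},\qquad U_{rt}=Y_{rt}(\infty)-Y_{r1}(\infty),\qquad \tau_{rt}=Y_{rt}-Y_{rt}(\infty).$$

Then $Z_{rt}=U_{rt}+\tau_{rt}$, and $\tau_{rt}=0$ in untreated cells. Let $\mu_{rt}=E[U_{rt}]$.

**Assumption 2** (Constant violation of parallel trends). *For all $r,k,t$,*

$$E[U_{rt}-U_{kt}\mid G_k]=\mu_{rt}-\mu_{kt}.$$

This is Assumption 7 of Strezhnev (2023) with its terms rearranged. It is implied by the following condition, which is equivalent to the model $E[Y_{rt}(\infty)\mid G]=\alpha_r(G)+\gamma_t(G)+\delta_{rt}$.

**Assumption 2′** (Three-way fixed effects). *For all $r,k,t$, $\;E[U_{rt}-U_{kt}\mid G]=\mu_{rt}-\mu_{kt}$.*

The next assumption serves to show that results cannot be improved. The estimator of Section 4 does not need it.

**Assumption 3** (Overlap). *Every combination of cohorts, one from each stratum, has positive probability.*

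**Definition 1** (Weighted effects). *For weights $v_{rt}(G)$ that vanish in untreated cells, let $\theta_v=\sum_{r,t}E[v_{rt}\tau_{rt}]$. It is a convex average if $v\ge0$ and $\sum_{r,t}E[v_{rt}]=1$. It is identified if it takes the same value under all laws that satisfy the assumptions and give the same distribution of observables.*

Weights may depend on the distribution of $G$. The group-time effect $\mathrm{ATT}_r(g,t)=E[\tau_{rt}\mid G_r=g]$, for $g\le t$, is one convex average.

Call weights $w_{rt}(G)$ *balanced* if $\sum_r w_{rt}=0$ and $E[w_{rt}]=0$ for all $r,t$. Call them *additive* if each $w_{rt}$ can be written as $\sum_k f_k(G_k)$ on the support of $G$.

**Lemma 2.1.**

*(a) Under Assumptions 1 and 2, $\theta_v$ is identified if and only if some balanced additive $w$ agrees with $v$ in all treated cells. In that case $\theta_v=\sum_{r,t}E[w_{rt}Z_{rt}]$. Otherwise every real value is compatible with the data. Under Assumptions 1 and 2′ the same holds without the word "additive".*

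*(b) If $w$ is not additive, then $\sum_{r,t}E[w_{rt}Z_{rt}]$ can take any value under laws that have the given distribution of $G$, have no treatment effects, and make each $G_k$ independent of the entire array of potential outcomes.*

In the population, the regression weights outcomes by the triple-demeaned treatment indicator. These weights sum to zero over time and are balanced and additive. Under Assumption 2, the regression's only defect is therefore the way it weights heterogeneous effects. Selecting clean placebos multiplies indicators from different strata, which destroys additivity.

In particular, Proposition 2 of Strezhnev (2023), with base period 1 and cohorts $g\le t<g'$ of stratum $r$, equates $\mathrm{ATT}_r(g,t)$ with

$$\begin{aligned}&E[Z_{rt}\mid G_r=g]-E[Z_{rt}\mid G_r=g']\\&\quad-E[Z_{kt}\mid G_r=g,\,G_k>t]+E[Z_{kt}\mid G_r=g',\,G_k>t].\end{aligned}\tag{1}$$

This is correct when $k$ is a pure placebo at $t$. His proof of the general case drops the conditioning on $G_k>t$, a step that Assumption 2 does not justify.

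**Proposition 1** (Failure of clean placebos). *Fix any distribution of $G$ satisfying Assumption 3, and set all treatment effects to zero.*

*(a) If $k\ne r$ and $0<q_{kt}<1$, then (1) can take any value even though each adoption date is independent of the potential outcomes. The same is true if its first line also conditions on $G_k>t$.*

*(b) Let $T=2$, with one pure placebo stratum and $K\ge2$ other strata having $0<q_{r2}<1$. The imputation estimator of the overall ATT can converge to any value even though every set of $K-1$ adoption dates is jointly independent of the potential outcomes.*

By part (b), imputation is not rescued by adding a pure placebo, or by assuming a constant violation conditional on all but one of the dates. Strezhnev's algebraic decomposition of the regression is unaffected.

## 3 Decomposing identified effects into cycles

Take a cohort $g>t$ of stratum $k$ and compare stratum $r$ with stratum $k$ across the *whole* cohort, whatever the status of $r$. Assumption 2 gives

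$$E[Z_{rt}-Z_{kt}\mid G_k=g]=\mu_{rt}-\mu_{kt}+E[\tau_{rt}\mid G_k=g].\tag{2}$$

Regard this comparison as an edge from $k$ to $r$. The unknown trends cancel around any closed chain of edges.

**Definition 2** (Cyclic triple-difference). *A cycle $c$ at time $t$ consists of distinct strata $r_1,\dots,r_m$, with $m\ge2$ and $r_{m+1}=r_1$, and a cohort $g_i>t$ of each $r_i$. When the denominator is positive, put*

$$\theta_c=\frac{\sum_{i=1}^m E[Z_{r_{i+1}t}-Z_{r_it}\mid G_{r_i}=g_i]}{\sum_{i=1}^m E[D_{r_{i+1}t}\mid G_{r_i}=g_i]}.$$

By (2), the numerator equals $\sum_i E[\tau_{r_{i+1}t}\mid G_{r_i}=g_i]$, so $\theta_c$ is an identified convex average. In the introductory example it is $(\frac12+\frac14)/(\frac12+\frac14)=1$.

The main theorem is a converse. Lemma 2.1 places no restriction across periods, so it suffices to treat one period at a time.

**Theorem 3.1** (Cycle decomposition). *Under Assumptions 1, 2 and 3, fix $t$.*

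*(a) If no stratum is a pure placebo at $t$, the identified convex averages of period-$t$ effects are exactly the convex combinations of cyclic triple-differences. No cycle is a convex combination of the others.*

*(b) If some stratum is a pure placebo at $t$, they are exactly the convex combinations of the quantities $E[\tau_{rt}\mid G_r\le t,\,G_k=g]$. Here $r$ ranges over strata with $q_{rt}>0$, and $(k,g)$ over all choices, including $k=r$, for which the conditioning event has positive probability.*

In case (a), every identified convex average involves at least two strata and gives no weight to units treated in all strata. No group-time ATT for period $t$ is identified, nor is any convex aggregate of them. By contrast, Assumption 2′ identifies averages within a single stratum. Part (b) shows that one pure placebo restores identification of the group-time ATTs in every stratum that still has an untreated cohort.

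Without a pure placebo, the edges still bound these ATTs under monotone treatment response (Manski, 1997). Give each edge the length on the left of (2). When no cycle has negative length, let $d(k,r)$ be the length of a shortest path from $k$ to $r$, with $d(r,r)=0$.

**Proposition 2** (Sharp bounds under nonnegative effects). *Under Assumptions 1, 2 and 3, suppose $0<q_{kt}<1$ for all $k$. The data are compatible with all period-$t$ effects being nonnegative if and only if $\theta_c\ge0$ for every cycle. If that restriction is imposed and stratum $r$ has at least two cohorts treated by $t$, then for each such cohort $g$ the identified set for $\mathrm{ATT}_r(g,t)$ is*

$$\Big[\max_k\big\{E[Z_{rt}-Z_{kt}\mid G_r=g]-d(k,r)\big\},\ \infty\Big).$$

## 4 Estimating cyclic triple-differences

Consider the 2x2x2 comparisons formed from two units, two strata, period 1 and a later period. Those with a nonzero triple-difference in treatment come in three types, according to the later period:

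1. One cell is treated. These are the clean comparisons.
2. Two cells are treated, in different units and different strata. Strezhnev calls these "flipped".
3. Three cells are treated.

Sign each comparison so that its triple-difference in treatment is positive. Let $A_1,A_2,A_3$ be the sums of the outcome triple-differences of each type. With two periods, the regression's numerator is proportional to $A_1+2A_2+A_3$, and keeping only clean comparisons leaves $A_1$. The correct choice turns out to be $A_1+A_2$.

It has a closed form. Let $\bar C_{st}$, $\bar C_{rt}$ and $\bar C_t$ be the untreated shares of unit $s$, of stratum $r$ and of the whole sample in period $t$. Define

$$W_{srt}=\bar C_{st}\bar C_{rt}-\bar C_t\,C_{srt},\qquad \hat\theta=\frac{\sum_{s,r,t}W_{srt}(Y_{srt}-Y_{sr1})}{\sum_{s,r,t}W_{srt}D_{srt}}.$$

The control indicator is demeaned multiplicatively instead of additively, as in the independence model for a contingency table or the modularity matrix of Newman (2006). A treated cell receives the weight $\bar C_{st}\bar C_{rt}\ge0$.

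**Proposition 3** (The cyclic estimator). *Maintain Assumptions 1 and 2, with $S\geq 2$.*

*(a) The statistic $\beta_1A_1+\beta_2A_2+\beta_3A_3$ has nonnegative expectation for every $R$, $T$ and law with nonnegative effects if and only if $\beta_1=\beta_2\ge0$ and $\beta_3=0$. Moreover, $A_1+A_2=SR\sum_{s,r,t}W_{srt}Z_{srt}$.*

*(b) Suppose the weights $D_{rt}\,q_{rt}\sum_kC_{kt}$ are not all zero almost surely, and outcomes have finite variance. As $S\to\infty$, $\hat\theta$ is root-$S$ consistent and asymptotically normal for the convex average proportional to these weights.*

*(c) If those weights are all zero, no convex average is identified, even under Assumption 2′.*

The estimator is unchanged when units and strata swap roles, so the researcher need not decide which grouping defines the strata.

A researcher who believes Assumption 2′ may ask how much precision is lost by using cycles. Let $T=2$ and suppose all $2^R$ treatment patterns have positive probability. With uncorrelated errors of equal variance, the error variance of a contrast is proportional to $\sum_rE[w_r^2]$. Following the criterion of Arkhangelsky and Imbens (2022), minimize this over balanced weights that are nonnegative in treated cells and satisfy $\sum_rE[w_rD_r]=1$. Call the minimum $V_{\rm FE}$, and call it $V_{\rm CV}$ when the weights must also be additive. These values describe the most precisely estimable convex averages under Assumptions 2′ and 2. Let $\Gamma_R$ be the supremum of $V_{\rm CV}/V_{\rm FE}$ over such treatment distributions.

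**Theorem 4.1** (Precision of cyclic triple-differences). *$\Gamma_2=9/8$. There are absolute constants $c_1,c_2>0$ such that, for all large $R$,*

$$c_1\Big(\frac{\log R}{\log\log R}\Big)^2\le\Gamma_R\le c_2\Big(\frac{\log R}{\log\log R}\Big)^2.$$

*The upper bound is achieved using only cycles of length two on disjoint pairs of strata.*

Assumption 2′ imposes $(R-1)(2^R-1)$ restrictions in this setting, while Assumption 2 imposes $R(R-1)$. The additional restrictions reduce the best standard error by a less than logarithmic factor, however unequal or dependent adoption may be. The theorem concerns suitably chosen mixtures of cycles, which need not coincide with $\hat\theta$.

## 5 Application: Gravity models and joint membership

Call a design *nested* if the support of $G$ is totally ordered coordinatewise. Of any two units, one then adopts weakly earlier in every stratum.

**Proposition 4** (Nested designs). *In a nested design, Assumptions 2 and 2′ are equivalent.*

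One treated stratum together with pure placebos is a nested design. So is the treatment in Strezhnev's study of the GATT/WTO. Take exporters as units and a fixed set of importers as strata. If $M_s$ and $M_r$ are accession dates, joint membership begins at $G_{sr}=\max(M_s,M_r)$, which is nondecreasing in $M_s$ for every $r$. In a balanced panel of this kind, Proposition 1 gives no reason to avoid imputation.

The cyclic estimator also simplifies here. With membership indicators $I_{st}$ for exporters and $J_{rt}$ for importers, substituting $C_{srt}=1-I_{st}J_{rt}$ gives

$$W_{srt}=(I_{st}-\bar I_t)(J_{rt}-\bar J_t).$$

Thus $\hat\theta$ averages, across years, the textbook triple-difference between members and non-members.

Bilateral trade agreements are different. One exporter may sign first with one partner and another exporter first with a second partner. The design is then not nested, and the choice between the two assumptions can matter.

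## 6 Discussion

In staggered DiD, discarding comparisons that use treated controls requires no assumption beyond parallel trends across cohorts. With several treated strata, the same step can require a stronger assumption about untreated outcomes. Researchers who impute should defend Assumption 2′, which says that relative trends are unrelated to the *combination* of reforms a unit adopts. Those who can defend only Assumption 2 can use a pure placebo or cycles, and under overlap Theorem 3.1 shows that nothing else yields a convex average.

Some limits remain. Cyclic estimands have weights that depend on the design. Without overlap, more may be identified, and Lemma 2.1 reduces that question to a linear system. Theorem 4.1 covers two periods and homoskedastic errors, and its lower bound uses designs in which most treatment patterns are rare. Serially correlated errors and unbalanced panels are left open.

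## Appendix: Proofs

When the period is fixed its subscript is dropped. Write $\langle w,u\rangle=\sum_rE[w_ru_r]$ and $\|w\|^2=\langle w,w\rangle$.

### A.1 Proof of Lemma 2.1

(a) Fix $t$. Let $\mathcal W$ be the space of balanced additive weights and $\iota_r$ the $r$th unit vector. Assumption 2 says that $U$ is orthogonal to every $f(G_k)(\iota_r-\iota_k)$ with $E[f(G_k)]=0$. These functions lie in $\mathcal W$. They also span it: any $w\in\mathcal W$ has $w_r=\sum_kf_{kr}(G_k)$ with mean-zero summands, and

$$w=\sum_rw_r(\iota_r-\iota_1)=\sum_{r,k}f_{kr}(G_k)\big[(\iota_r-\iota_k)-(\iota_1-\iota_k)\big].$$

So Assumption 2 is the statement $U\perp\mathcal W$. If $w\in\mathcal W$ agrees with $v$ in treated cells, then $\langle w,Z\rangle=\langle w,\tau\rangle=\langle v,\tau\rangle$. Summing over $t$ proves sufficiency.

Suppose no such $w$ exists at some $t$. Then $v\notin\mathcal W+\mathcal W_0$, where $\mathcal W_0$ is the space of weights vanishing in treated cells. Let $u$ be the residual from projecting $v$ on this sum. It is orthogonal to $\mathcal W$, vanishes in untreated cells, and has $\langle v,u\rangle>0$. For any real $a$, add $a\,u_r(G)$ to $Y_{rt}(g)$ for every $r$ and every $g>t$. This preserves both assumptions and all observables, and changes $\theta_v$ by $-a\langle v,u\rangle$.

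Assumption 2′ says that $U$ is orthogonal to all balanced weights, and the same argument applies.

(b) Suppose $w_{rt}$ is not additive. Let $\phi(G)$ be its residual from projection on the additive functions, scaled so that $|\phi|\le1$. Then $E[\phi\mid G_k]=0$ for every $k$, and $E[w_{rt}\phi]\ne0$. Draw $\xi\in\{-1,1\}$ with $E[\xi\mid G]=\phi(G)$. Being binary, $\xi$ is independent of each $G_k$. Set $Y_{rt}(g)=a\xi$ for all $g$, and set all other outcomes to zero. The contrast equals $aE[w_{rt}\phi]$, and $a$ is arbitrary. ∎

### A.2 Proof of Proposition 1

(a) In either version, the weight on $Z_{kt}$ is

$$C_{kt}\left(\frac{1\{G_r=g'\}}{P(G_r=g',\,G_k>t)}-\frac{1\{G_r=g\}}{P(G_r=g,\,G_k>t)}\right).$$

It varies with $G_r$ when $G_k>t$ and not when $G_k\le t$. Under overlap it is therefore not additive, and Lemma 2.1(b) applies.

(b) Label the strata $0,\dots,K$, with 0 the pure placebo, so $R=K+1$. With two periods, imputation fits unit and stratum effects to $Z_{sr}$ by least squares in the untreated cells. The sum of imputed effects is $\sum_{s,r}w_{sr}Z_{sr}$, where $w=1$ in treated cells and $w$ lies in the span of the regressors in untreated cells. Hence

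$$w_{sr}=1+C_{sr}(F_s-b_r)$$

for some $F_s$ and $b_r$, with $b_0=0$.

Imputed effects vanish when $Z$ is a unit or stratum indicator, so the row and column sums of $w$ are zero. With $n=\sum_{k\ge1}C_k$ and $\beta_k=b_k+R$, the row sums give

$$F=-R+\sum_{k\ge1}\frac{\beta_kC_k}{1+n}.$$

The column sums give a linear system for $b$ whose matrix is the sample mean of $\operatorname{diag}(C)-CC^\top/(1+n)$. Each such matrix is positive semidefinite, and the wholly untreated pattern has positive probability, so the null space of the limit consists of the constants. Thus $b$ converges. The estimator tends to $\langle w,Z\rangle/\sum_rE[D_r]$, for limiting weights of the same form with $E[w_r]=0$.

For a function $f$ of $(C_1,\dots,C_K)$, put $\Lambda(f)=\sum_{c\in\{0,1\}^K}(-1)^{\sum_k c_k}f(c)$. Using $1/(1+n)=\int_0^1x^n\,dx$, for distinct $r,k\ge1$,

$$\Lambda\Big(\frac{C_k}{1+n}\Big)=-\int_0^1x(1-x)^{K-1}dx=:-I_1,\qquad \Lambda\Big(\frac{C_rC_k}{1+n}\Big)=\int_0^1x^2(1-x)^{K-2}dx=:I_2.$$

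Both $I_1$ and $I_2$ are positive, and $\Lambda(1)=\Lambda(C_r)=0$.

Suppose $\Lambda(w_r)=0$ for all $r$. For $r=0$ this gives $\sum_k\beta_k=0$. For $r\ge1$ it then gives $-(I_1+I_2)\beta_r=0$. So $F=-R$ and $w_0=1-R$, contradicting $E[w_0]=0$.

Hence $\Lambda(w_r)\ne0$ for some $r$. Let $\phi$ be a small multiple of $(-1)^n$ divided by the probability of the realized pattern. It has conditional mean zero given any $K-1$ dates, and $E[w_r\phi]\ne0$. Conclude as in Lemma 2.1(b). ∎

### A.3 Proof of Theorem 3.1

(a) Cycles are identified by (2). Conversely, by Lemma 2.1, an identified convex average comes from a balanced additive $w$ that is nonnegative in treated cells. In a unit with every stratum treated, the weights are nonnegative and sum to zero, so they vanish.

Choose a treated cohort $g_k^0$ in each stratum. Let $f_{kr}(g)$ be the value of $w_r$ when the $k$th coordinate of $g^0$ is replaced by the cohort $g$. Since $w(g^0)=0$, additivity gives $w_r=\sum_kf_{kr}(G_k)$.

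If $g\le t$, every stratum is still treated and $f_{kr}(g)=0$. If $g>t$, every stratum except $k$ is treated. Then $f_{kr}(g)\ge0$ for $r\ne k$, and $f_{kk}(g)=-\sum_{r\ne k}f_{kr}(g)$. Setting $\lambda(k,g,r)=p_k(g)f_{kr}(g)\ge0$, we obtain for every integrable $X$

$$\langle w,X\rangle=\sum_{k\ne r}\sum_{g>t}\lambda(k,g,r)\,E[X_r-X_k\mid G_k=g].\tag{3}$$

The condition $E[w_r]=0$ says that the total $\lambda$ on edges entering $r$ equals the total on edges leaving $r$. So $\lambda$ is a nonnegative circulation.

By the standard flow decomposition argument, it is a nonnegative combination of cycles: follow positive edges until a stratum repeats, subtract the smallest flow on the resulting cycle, and iterate. Normalizing gives the claim.

Finally, the weights in treated cells determine $\lambda$ linearly, and a circulation supported on the edges of one cycle is a multiple of that cycle. So no cycle is a mixture of others.

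(b) For sufficiency, put the weight $1\{G_k=g\}-p_k(g)C_r/q_r$ on stratum $r$ and its negative on a pure placebo.

For necessity, take $w$ as in (a). If $q_r=0$, then $w_r\ge0$ has mean zero and vanishes. Otherwise, $w_r$ is a nonnegative additive function on the product set $\{G_r\le t\}$. Subtract from each summand its minimum over that set. The remaining constant is the minimum of $w_r$ there, which is nonnegative. So $w_r$ is a nonnegative combination of cohort indicators on that set. ∎

### A.4 Proof of Proposition 2

If effects are nonnegative, (2) shows that each edge from $k$ to $j$ has length at least $\mu_j-\mu_k$. So cycles are nonnegative and $d(k,r)\ge\mu_r-\mu_k$. Consequently

$$\mathrm{ATT}_r(g,t)\ge E[\tau_r-\tau_k\mid G_r=g]\ge E[Z_r-Z_k\mid G_r=g]-d(k,r).$$

Conversely, suppose no cycle is negative and fix $r$. For each cohort $h$ of each stratum $k$, put

$$z_j(k,h)=E[Z_j\mid G_k=h]+d(j,r).$$

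For $h>t$, the triangle inequality for shortest paths shows that $j=k$ minimizes $z_j(k,h)$.

Choose numbers $\gamma(k,h)\le\min_jz_j(k,h)$, with equality for $h>t$, such that $E[\gamma(k,G_k)]$ is the same for all $k$. This is possible because each stratum has a treated cohort at which $\gamma$ can be lowered. If $r$ has two treated cohorts, $\gamma(r,g)$ can be any number up to $\min_jz_j(r,g)$.

Let $x_j(k,h)=z_j(k,h)-\gamma(k,h)\ge0$. Its mean $m_j=E[x_j(k,G_k)]$ does not depend on $k$. With $p$ the joint probability function of $G$, define

$$\tilde\tau_j=\frac{m_j^{1-R}}{p(G)}\prod_{k=1}^Rp_k(G_k)\,x_j(k,G_k),$$

or $\tilde\tau_j=0$ if $m_j=0$. This is nonnegative and vanishes when $G_j>t$. By overlap, $E[\tilde\tau_j\mid G_k=h]=x_j(k,h)$.

Replace $Y_{jt}(h)$ by $Y_{jt}-\tilde\tau_j$ for all $h>t$. Observables are unchanged, and the new untreated changes satisfy $E[U_j\mid G_k=h]=\gamma(k,h)-d(j,r)$, so Assumption 2 holds. The resulting ATT is $z_r(r,g)-\gamma(r,g)$, which ranges over the stated interval. ∎

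### A.5 Proof of Proposition 3

(a) Consider the sum over all $s,s',r,k$ and $t\geq 2$ of

$$C_{s'rt}C_{skt}\,(Z_{srt}-Z_{skt}-Z_{s'rt}+Z_{s'kt}).\tag{4}$$

Collecting the four orderings of a comparison gives it the coefficient $2(C_{s'rt}C_{skt}-C_{srt}C_{s'kt})$. This equals 2 for positively signed comparisons of types 1 and 2, and vanishes for all other types. So the sum is $2(A_1+A_2)$. Collecting the coefficient of each $Z_{srt}$ instead gives $2SR\sum W_{srt}Z_{srt}$.

For $s\ne s'$, independence and (2) show that the trends cancel in the expectation of (4), leaving

$$q_{rt}E[C_{kt}\tau_{rt}]+q_{kt}E[C_{rt}\tau_{kt}].\tag{5}$$

This proves sufficiency.

For necessity take $R=T=2$, with positive probabilities $p_{d_1d_2}$ for the four treatment patterns and $p_{01}\ne p_{10}$. The expectation of the statistic is a positive multiple of $E[w(D_1,D_2)(Z_1-Z_2)]$, where

$$\begin{aligned}w(0,0)&=\beta_1(p_{01}-p_{10}),& w(1,0)&=\beta_1p_{00}+\beta_2p_{01}+\beta_3p_{11},\\ w(1,1)&=\beta_3(p_{01}-p_{10}),& w(0,1)&=-\beta_1p_{00}-\beta_2p_{10}-\beta_3p_{11}.\end{aligned}$$

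Lemma 2.1(b) forces $w$ to be additive, which means $\beta_2=\beta_1+\beta_3$. Both $w(1,1)$ and $-w(1,1)$ multiply treatment effects, so $\beta_3=0$. Then $w(1,0)\ge0$ gives $\beta_1\ge0$.

(b) Divided by $S$, the numerator and denominator of $\hat\theta$ are polynomials in sample means. By the calculation behind (5), they converge to

$$R^{-1}\sum_{r,k,t}q_{rt}E[C_{kt}\tau_{rt}]\qquad\text{and}\qquad R^{-1}\sum_{r,k,t}q_{rt}E[C_{kt}D_{rt}]>0.$$

The central limit theorem and the delta method give the claim.

(c) Let $w$ be balanced and nonnegative in treated cells. If $q_{rt}=0$, then $w_{rt}=0$ because it has mean zero. If $q_{rt}>0$, the hypothesis says that $D_{rt}=1$ only when every stratum is treated, and the weights then vanish because they sum to zero. Apply Lemma 2.1. ∎

### A.6 Proof of Theorem 4.1

**Two strata.** Let $a,b,c$ be the probabilities that only stratum 1, only stratum 2, and neither stratum is treated. Feasible weights have $w_2=-w_1$ and vanish when both are treated.

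Without additivity, Cauchy–Schwarz shows that the best $w_1$ is proportional to $D_1-D_2-(a-b)/(a+b+c)$ on the other three patterns. This has the required signs. With additivity, Theorem 3.1 forces $w_1\propto C_2/q_2-C_1/q_1$. Therefore

$$V_{\rm FE}=\frac{2(a+b+c)}{4ab+c(a+b)},\qquad V_{\rm CV}=\frac{2(a+b)(a+c)(b+c)}{(2ab+c(a+b))^2}.$$

The ratio is invariant to scaling $(a,b,c)$. Set $a+b=1$ and $x=ab$. Since $x+c+c^2\le(x+c)(1+c)$,

$$\frac{V_{\rm CV}}{V_{\rm FE}}=\frac{(4x+c)(x+c+c^2)}{(1+c)(2x+c)^2}\le1+\frac{xc}{(2x+c)^2}\le\frac98.$$

The bound is approached as $c=2x\to0$.

**Upper bound, step 1: pairing strata.** Order the strata so that $q_1\ge\dots\ge q_R$. Define

$$\nu_{jk}=\frac{\min(q_j,q_k)}{\max(q_j,q_k)}\,P(C_j\ne C_k).$$

Let $M$ be the largest sum of $\nu_{jk}$ over a matching, that is, a set of disjoint pairs.

For each pair $j<k$ in an optimal matching, put $w_j=-w_k=C_k-(q_k/q_j)C_j$, and give unmatched strata zero weight. These weights are balanced, additive and nonnegative in treated cells. Direct calculation gives $E[w_j^2]=\nu_{jk}$ and

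$$E[w_j(D_j-D_k)]=P(C_k>C_j)+(q_k/q_j)P(C_j>C_k)\ge\nu_{jk}.$$

Hence $V_{\rm CV}\le2/M$.

Three properties of $\nu$ are needed below. For $j\le k\le l$:

- (i) $\nu_{jl}\le\nu_{jk}+\nu_{kl}$.
- (ii) $P(C_k>C_j)\le\nu_{jk}$.
- (iii) If $q_j\le2q_k$ then $P(C_j\ne C_k)\le2\nu_{jk}$. If $q_j\ge2q_k$ then $q_k\le2\nu_{jk}$.

Property (i) follows from the triangle inequality and $q_l/q_j\le\min(q_k/q_j,q_l/q_k)$. The others follow from the identity $P(C_j\ne C_k)=q_j-q_k+2P(C_k>C_j)$ and the bound $P(C_k>C_j)\le q_k$.

**Step 2: a bound on $V_{\rm FE}$.** Let $f_r=J+b_r$, where $J$ is any function of $G$ and the $b_r$ are constants. Put $e_r=f_r-1$ in untreated cells and $e_r=\max(f_r,0)$ in treated cells. Any $w$ feasible for $V_{\rm FE}$ satisfies

$$1=\langle w,D\rangle=\langle w,f-C\rangle\le\langle w,e\rangle\le\|w\|\,\|e\|.$$

So $V_{\rm CV}/V_{\rm FE}\le2\|e\|^2/M$. It remains to choose $J$ and $b$.

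Let $L=\lfloor\log_2(R+1)\rfloor-1$. Form blocks $B_i=\{2^i,\dots,2^{i+1}-1\}$ for $0\le i<L$, and $B_L=\{2^L,\dots,R\}$. Then $2^i\le|B_i|\le3\cdot2^i$. Pick a representative $a_i\in B_i$ and write $\nu_i=\nu_{a_{i-1}a_i}$ for $1\le i\le L$.

Let $N$ be the largest $i$ with $C_{a_i}=1$, or $-1$ if there is none. Set

$$h=\lceil\log_2L\rceil,\qquad J=\lfloor N/h\rfloor,\qquad H=L/h+2.$$

Every choice of $b_r$ below has $|e_r|\le H$.

**Step 3: choosing $b_r$.** Fix $r\in B_i$. Let $\ell$ be the largest index with $q_{a_\ell}\ge q_r/2$, so $\ell\ge\max(i-1,0)$. Put

$$\rho_r=\sum_{|j-i|\le1}\nu_{ra_j}+\sum_{j>i}\nu_j.$$

By (i), $\nu_{ra_j}\le\rho_r$ for all $j\ge i-1$.

If $q_{a_\ell}>2q_r$, take $b_r=-L/h$. Then $e_r=0$ in treated cells, and (iii) gives $E[e_r^2]\le H^2q_r\le2H^2\rho_r$.

Otherwise let $\mathcal E=\{C_r\ne C_{a_\ell}\}\cup\{N>\ell\}$. By (ii) and (iii),

$$P(\mathcal E)\le2\nu_{ra_\ell}+q_{a_{\ell+1}}+\sum_{j>\ell+1}\nu_j\le5\rho_r,$$

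where the last two terms are absent if $\ell=L$. Outside $\mathcal E$, we have $N=\ell$ when $r$ is untreated and $N<\ell$ when it is treated. Let $u=h\lfloor\ell/h\rfloor$. There are two cases.

- If $q_{a_u}>2q_{a_\ell}$, take $b_r=-u/h$. Outside $\mathcal E$, $e_r^2=C_r$. By (iii) and (i), $q_r\le2q_{a_\ell}\le4\sum_{u<j\le\ell}\nu_j$.
- If $q_{a_u}\le2q_{a_\ell}$, take $b_r=1-u/h$. Outside $\mathcal E$, $e_r^2=1\{u\le N<\ell\}$. That event requires $C_{a_{j-1}}\ne C_{a_j}$ for some $u<j\le\ell$, so by (iii) it has probability at most $2\sum_{u<j\le\ell}\nu_j$.

Since $u\ge i-h$, in all cases

$$E[e_r^2]\le5H^2\rho_r+4\sum_{j>i-h}\nu_j.$$

At most $3\cdot2^n$ strata have block index below $n$. Summing over $r$ gives

$$\|e\|^2\le(15H^2+12\cdot2^h)\,Q,\qquad Q=\sum_i\sum_{r\in B_i}\sum_{|j-i|\le1}\nu_{ra_j}+\sum_j2^j\nu_j.$$

**Step 4: choosing the representatives.** Draw the $a_i$ independently and uniformly. In the expectation of $Q$, a pair of strata lying within $B_j$, or split between $B_{j-1}$ and $B_j$, has coefficient at most $5\cdot2^{-j}$. No other pairs appear.

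The pairs of an $n$-element set can be partitioned into at most $n$ matchings, by the sum of their labels modulo $n$. Since $|B_{j-1}\cup B_j|\le4\cdot2^j$, the expectation of $Q$ is at most $20\sum_jM_j$, where $M_j$ is the value of the best matching within $B_{j-1}\cup B_j$. These sets are disjoint for even $j$ and for odd $j$, so $\sum_jM_j\le2M$.

Some choice therefore has $Q\le40M$. As $2^h\le2L$,

$$V_{\rm CV}/V_{\rm FE}\le80(15H^2+24L)=O\big((\log R/\log\log R)^2\big).$$

**Lower bound, step 1: the design.** Let $m\ge4$ be the largest integer with $2m^{2m+1}\le R$. It is of order $\log R/\log\log R$. Put $\varepsilon=m^{-2}$. Divide the strata into levels $1,\dots,m$, with $R_j=m\varepsilon^{-j}$ strata in level $j<m$ and the remaining $R_m\ge m\varepsilon^{-m}$ in level $m$.

Draw $N\in\{0,\dots,m\}$ with $P(N\ge j)=\varepsilon^j$, and write $\pi_j=P(N=j)\ge\varepsilon^j/2$. Levels $1,\dots,N$ are untreated and the others are treated, with one exception: when $N=0$, one uniformly chosen stratum of level $m$ is untreated.

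To obtain overlap, with probability $\eta$ replace the pattern by a uniform draw from all patterns not yet described. For any pattern, define $N$ as the highest wholly untreated level, or 0 if there is none.

**Step 2: $V_{\rm FE}$ is small.** On the original patterns, assign the following weights, and put zero weight everywhere else:

- $1/(R_j\pi_{j-1})$ to each stratum of level $j$ when $N=j-1$;
- $-1/(R_j\pi_j)$ to each stratum of level $j<m$ when $N=j$;
- $-1/\pi_0$ to the lone untreated stratum when $N=0$.

These weights are balanced and nonnegative in treated cells. They satisfy $\langle w,D\rangle=(1-\eta)m$ and

$$\frac{\|w\|^2}{1-\eta}=\sum_{j\le m}\frac1{R_j\pi_{j-1}}+\sum_{j<m}\frac1{R_j\pi_j}+\frac1{\pi_0}\le6.$$

Hence $V_{\rm FE}\le7/m^2$ for small $\eta$.

**Step 3: $V_{\rm CV}$ is not small.** Let $\bar D_j$ be the unit's treated share in level $j$. For $r$ in level $j$, put $e_r=D_r-\bar D_j+4(N-j)_+$. For $k$ in level $i$, $r$ in level $j$ and small $\eta$, we claim that

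$$E[D_r-D_k\mid C_k=1]\le E[e_r-e_k\mid C_k=1]+2(j-i).\tag{6}$$

The right side minus the left is

$$E\big[\bar D_i-\bar D_j+4(N-j)_+-4(N-i)_+\mid C_k=1\big]+2(j-i).$$

This is zero for every $\eta$ if $i=j$. In the other cases it suffices, by continuity, to show that it is positive at $\eta=0$.

- If $j>i$, then $\{C_k=1\}=\{N\ge i\}$, and it is at least $-1-4\varepsilon/(1-\varepsilon)+2>0$.
- If $j<i$, then $P(N\ge i\mid C_k=1)\ge m/(m+1)\ge4/5$, and it is at least $-1+(i-j)(16/5-2)>0$.

Any $w$ feasible for $V_{\rm CV}$ has the form (3) for a nonnegative circulation. Sum (6) against that circulation. The terms $2(j-i)$ cancel, giving $1=\langle w,D\rangle\le\langle w,e\rangle\le\|w\|\,\|e\|$.

At $\eta=0$, the part $D_r-\bar D_j$ of $e$ has norm at most 1, and

$$\sum_{j<m}R_jE[(N-j)_+^2]\le m^2\sum_{d\ge1}d^2\varepsilon^d=\frac{1+\varepsilon}{(1-\varepsilon)^3}<2.$$

So $\|e\|<1+4\sqrt2<7$, and this persists for small $\eta$. Thus $V_{\rm CV}\ge1/49$ and $\Gamma_R\ge m^2/343$. ∎

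### A.7 Proof of Proposition 4

List the distinct support points as $g^1\le\dots\le g^n$. For $i\ge2$, choose a stratum $j$ with $g_j^{i-1}<g_j^i$. Then $1\{G\ge g^i\}=1\{G_j\ge g_j^i\}$. These indicators and the constant span all functions of $G$, so every such function is additive. All balanced weights are therefore additive, and the orthogonality conditions in Section A.1 that express Assumptions 2 and 2′ coincide. ∎
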